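# The Price of a Single Charging Priority List for Electric Vehicle Fleets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Electric vehicles (EVs) that serve different zones need different amounts of energy. A simple way to charge them is to rank the hours of the night once and let each vehicle use as many top-ranked hours as it needs. When charging is linear, one such priority list is optimal for every target charge level. We determine how much can be lost when charging is non-linear.

We consider identical EVs with dedicated chargers, a common initial charge, preemptive charging, positive time-of-use prices, and a concave piecewise linear charging function with $B$ segments. We prove that some list is within a factor $4\cos^2(\pi/(B+2))$ of the minimum cost for all targets simultaneously. This factor is best possible for $B=2$, where it equals 2, and its limit 4 is best possible when $B$ is unrestricted. For $B=3$, the best factor lies between 2.46 and 2.62. If only the total bill of a given fleet matters, the exact worst-case factors are $e/(e-1)$ for two segments and $e$ for unrestricted $B$.

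Finally, let $\kappa$ be the ratio of the fastest to the slowest charging rate. We show that the two greedy rules studied by González-Rodríguez et al. have worst-case ratio exactly $\kappa$, whereas some list always achieves $1+\ln\kappa$.

**Keywords—** Electric Vehicles, Non-linear Charging, Time-of-use Tariffs, Incremental Optimization

## 1 Introduction

Urban delivery fleets are commonly charged overnight at a depot under time-of-use (ToU) tariffs. A battery accepts less power as it fills, so the energy bought in a given hour depends on how much charging preceded it. The cheapest hours therefore need not form the cheapest schedule.

González-Rodríguez et al. (2024) capture this effect in a *charging cost function*, which gives the minimum cost of reaching each target state of charge (SoC), and use it to size a fleet. They approximate this function by extending a single schedule until the battery is full. Their algorithm is exact under an ordering condition on the tariff periods and very accurate on random instances. They also give an instance in which the optimal schedule for a higher target abandons hours used for a lower one.

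This raises a question about the idea of extension itself: *how well can one nested family of schedules serve all targets?* We call such a family a *priority list*. It ranks the available time, and each vehicle charges, in chronological order, during the top-ranked portion that it needs. A depot can send one list to all its chargers. A list also ensures that raising a target never cancels time that was already booked.

We show that the loss is bounded by an absolute constant, and we identify that constant. Table 1 gives the worst-case ratio of the best list to the optimum, under the assumptions of Section 3.

| Segments | Every target simultaneously | Total bill of a given fleet |
|---|---|---|
| $B=2$ | exactly $2$ | exactly $e/(e-1)$ |
| $B=3$ | between $2.46$ and $2.62$ | at most $2.62$ |
| any fixed $B$ | at most $4\cos^2\frac{\pi}{B+2}$ | at most $e$ |
| unrestricted | exactly $4$ | exactly $e$ |

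Table 1: The price of a single priority list.

Greedy extension achieves no constant factor, even with two segments and three tariff periods. Our construction instead works backward from the full battery. It selects a reference schedule for each target by local search and then follows these references without ever releasing a booked hour.

Section 2 reviews related work. Section 3 defines the problem and analyzes the greedy rules. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

## 2 Literature review

Our question comes from EV charge scheduling, and some of our tools come from competitive analysis.

### 2.1 EV charge scheduling

Concave piecewise linear charging functions are used in routing by Montoya et al. (2017), and in depot scheduling under ToU tariffs by Pelletier et al. (2018) and Klein and Schiffer (2023). Schaden et al. (2021) treat SoC-dependent power limits at a shared station. These studies do not require the schedules for different targets to be nested.

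The closest work is González-Rodríguez et al. (2024), whose charging model we adopt. They show by examples that their extension algorithm and the cheapest-first rule can be suboptimal. We know of no earlier worst-case analysis of either rule, or of nested charging schedules in general.

### 2.2 Incremental optimization and ski rental

Nested solutions for all cardinalities are studied by Mettu and Plaxton (2003) and Lin et al. (2010). The standard technique is doubling, whose constants 4 and $e$ are optimal for online bidding (Chrobak et al., 2008). Our upper bound $e$ is an application of randomized doubling. Deterministic doubling would give 4. Our bounds that depend on $B$ or $\kappa$ need a different argument, since the optimal schedule can be reorganized many times even when $B$ is small. The underlying cosine recurrence is familiar from bounded search on a line (Bose et al., 2015).

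Our lower bounds embed non-additive multislope ski rental (Damaschke, 2003; Lotker et al., 2012) in the charging problem. For ski rental, the constants 2 and $e/(e-1)$ are due to Karlin et al. (1988, 1994), and the three-option constant, approximately 2.47, to Fujiwara et al. (2011). A recent preprint (arXiv:2612.13287) proves that the deterministic ratio tends to 4, by separating the rental rates and reducing to online bidding. The new step in Section 5 is the embedding. We include the rental calculations for completeness.

## 3 Problem Description

### 3.1 Assumptions

The charging interval consists of $P$ consecutive periods. Period $p$ has duration $\Delta_p>0$ and energy price $\Gamma_p>0$. All EVs are identical, start from the same SoC, and have their own charger. The charging function $SoC$ has breakpoints $0=a_0<\dots<a_B\le\sum_p\Delta_p$ and slopes $\rho_1>\dots>\rho_B>0$. We write $\kappa=\rho_1/\rho_B$.

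A *schedule* $\omega$ charges for a time $\omega_p\in[0,\Delta_p]$ in period $p$. Let $\omega_{1,p}=\omega_1+\dots+\omega_p$. The schedule has *duration* $\omega_{1,P}\le a_B$ and cost

$$F(\omega)=\sum_{p=1}^P\Gamma_p\big(SoC(\omega_{1,p})-SoC(\omega_{1,p-1})\big).$$

Since $SoC$ is increasing, we identify a target with its duration $t$. Let $C(t)$ be the minimum cost for that duration. Up to a constant factor, the charging cost function is $C\circ SoC^{-1}$. We study ratios, so the units of time and energy are immaterial.

**Definition 3.1.** *A priority list is a family of schedules $\omega(t)$, $t\in[0,a_B]$, such that $\omega(t)$ has duration $t$ and every coordinate is non-decreasing in $t$. Its cost is $L(t)=F(\omega(t))$.*

A *fleet* is a finite sequence of targets $t_j\in(0,a_B]$. We study

$$\alpha_B=\sup_{\text{instances}}\ \inf_{\text{lists}}\ \sup_{t>0}\frac{L(t)}{C(t)},\qquad \bar\alpha_B=\sup_{\text{instances, fleets}}\ \inf_{\text{lists}}\ \frac{\sum_jL(t_j)}{\sum_jC(t_j)},$$

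where the instances have $B$ segments and any number of periods. Clearly $\bar\alpha_B\le\alpha_B$.

**Example 3.1.** Let $SoC$ have slope 4 on $[0,1]$ and slope 1 on $[1,3]$. Take $\Delta=(2,1,2)$ and $\Gamma=(2,1,4)$. The unique optimum for $t=2$ is $(0,1,1)$, with cost 8. For $t=3$ it is $(2,1,0)$, with cost 11. No list contains both.

### 3.2 Two greedy rules

The *marginal rule* is Algorithm 1 of González-Rodríguez et al. (2024). It repeatedly extends the schedule in a non-full period of least marginal cost, by an amount over which that marginal cost is constant. The *cheapest-first rule* fills the periods in order of price.

**Proposition 3.1.** *Both rules satisfy $L(t)\le\kappa C(t)$. For every $\kappa>1$, this factor is best possible for each rule, even when $B=2$ and $P=3$.*

*Proof.* Let $Q(t)$ be the minimum of $\sum_p\Gamma_p\omega_p$ over schedules of duration $t$. Then $Q$ is convex and $C\ge\rho_BQ$. A schedule of duration $t<a_B$ leaves room in some period of price at most $Q'(t^+)$. Extending in period $p$ costs at most $\rho_1\Gamma_p$ per unit of time, because the energy bought in later periods cannot increase. Hence both rules satisfy $L\le\rho_1Q\le\kappa C$.

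For tightness, take slopes $(\kappa,1)$, breakpoints $a_1=1$ and $a_2=N+1$, durations $(N,1,N)$, and prices $(1,\varepsilon,q)$, where $\varepsilon<1<q$. Both rules first fill period 2. The marginal costs of periods 1 and 3 are then $\kappa-(\kappa-1)\varepsilon$ and $q$, and they do not change while period 3 is filled.

If $q<\kappa-(\kappa-1)\varepsilon$, the marginal rule therefore pays $\kappa\varepsilon+qN$ for a full charge. The schedule $(N,1,0)$ costs $\kappa+N-1+\varepsilon$. The ratio tends to $\kappa$ as $N\to\infty$, $\varepsilon\to0$ and $q\to\kappa$.

If $N=1$ and $q=1+\varepsilon$, the cheapest-first rule pays $\kappa+\varepsilon$, whereas $(0,1,1)$ costs $1+(\kappa+1)\varepsilon$. □

### 3.3 Reduction to unit slots

An instance is *integral* if all $\Delta_p$ and $a_b$ are integers. Its charging interval then splits into $n$ unit slots. A *chain* is a sequence of slot sets $A_0\subset A_1\subset\dots\subset A_{a_B}$ in which $A_t$ uses $t$ of these slots.

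**Lemma 3.1.** *In an integral instance, $C(t)$ is attained by a set of slots for each integer $t$, and $C$ is at least the linear interpolation of its values at the integers. Every chain defines a list whose cost is the linear interpolation of the values $F(A_t)$.*

*Proof.* Given $\omega$, replace every $\omega_{1,p}$ by $\lfloor\omega_{1,p}+U\rfloor$, using a single $U$ uniform on $[0,1)$. The result is a feasible integer schedule. Its expected duration and cost equal those of $\omega$, since $SoC$ is linear between consecutive integers. This proves the claims about $C$.

For a chain, add each new slot gradually. Every $\omega_{1,p}$ is then constant or crosses one unit interval linearly, so the cost is linear between integers. □

It thus suffices to bound chains at integer targets. The resulting bounds extend to rational data by rescaling time, and to real data as follows.

Keep the slopes and prices fixed, and approximate the $\Delta_p$ and $a_b$ from above by rationals with $a_B\le\sum_p\Delta_p$. Every original schedule remains feasible, and the schedule costs converge uniformly. The coordinates of a list are 1-Lipschitz, so a subsequence of the lists converges uniformly on $[0,a_B]$ to a list for the original instance. The inequalities $L\le\alpha C$ and $\sum_jL(t_j)\le\alpha\sum_jC(t_j)$ pass to the limit.

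## 4 Analysis of priority lists

By Section 3.3, we may assume in all proofs of this section that the instance is integral.

### 4.1 Properties of optimal schedules

Let $\gamma_i$ be the price of slot $i$. We append dummy slots $n+1,\dots,n+a_B$ of price zero. A *selection of size* $t\le a_B$ consists of $t$ real slots and all dummy slots.

For a selection $A$, let $A[s]=A\cap[1,s]$. Let $s_b(A)$ be its $a_b$-th slot, and let $\pi_b(A)$ be the total price of its first $a_b$ slots. With $w_b=\rho_b-\rho_{b+1}$ and $\rho_{B+1}=0$, we have

$$F(A)=\sum_{b=1}^Bw_b\pi_b(A).$$

We call slot $i$ *cheaper* than slot $j$ if $\gamma_i<\gamma_j$, or if $\gamma_i=\gamma_j$ and $i>j$. This is a strict total order.

**Definition 4.1.** *A selection $A$ is closed if $i$ is cheaper than $j$ whenever $i\in A$, $j\notin A$ and $i<j$. We write $A\sqsubseteq H$ if $|A[s]|\le|H[s]|$ for every $s$.*

Let $O_t$ be a minimum-cost selection of size $t$. Among those, we choose one with the largest sum of indices.

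**Lemma 4.1.** *Each $O_t$ is closed, and $O_{t-1}\sqsubseteq O_t$.*

*Proof.* Suppose that $j\notin O_t$ is preceded by a selected slot of price at least $\gamma_j$. Let $i$ be a selected slot before $j$ of maximum price, and replace $i$ by $j$. For each $b$, the first $a_b$ slots either stay the same or exchange $i$ for a slot of no greater price. The cost does not increase and the index sum does, a contradiction.

Next, write the first $a_B$ slots of $O_{t-1}$ and of $O_t$ in increasing order. Their termwise maximum and minimum define selections of sizes $t-1$ and $t$, respectively. The cost of a slot depends only on its price and rank, so the two new selections have total cost $C(t-1)+C(t)$. Both are therefore optimal. By the tie-breaking rule, the termwise maximum is $O_{t-1}$, which gives $O_{t-1}\sqsubseteq O_t$. □

**Lemma 4.2.** *If $A\sqsubseteq H$ and $H$ is closed, there is an injection $f:A\to H$ such that $f(i)$ either equals $i$ or is both earlier and cheaper than $i$.*

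*Proof.* Let $f$ fix $A\cap H$ and map the $k$-th slot of $A\setminus H$ to the $k$-th slot of $H\setminus A$. The image is earlier because $A\sqsubseteq H$, and cheaper because $H$ is closed. □

### 4.2 Following a sequence of schedules

For $s\ge s_b(H)$, let $m_b(H,s)$ be the total price of the $a_b$ cheapest slots of $H[s]$. For $A\sqsubseteq H$ with $H$ closed, define the *waste* of $A$ relative to $H$ by

$$W_b(A,H)=\pi_b(A)-m_b(H,s_b(A)),\qquad W(A,H)=\sum_bw_bW_b(A,H).$$

Lemma 4.2 gives $W_b\ge0$. Since $m_b(H,s_b(A))\le\pi_b(H)$, we also have

$$\pi_b(A)\le\pi_b(H)+W_b(A,H).\tag{1}$$

The next two lemmas show that waste satisfies a triangle inequality, and that a selection can grow without creating waste.

**Lemma 4.3.** *If $A\sqsubseteq G\sqsubseteq H$ and $G,H$ are closed, then $W_b(A,H)\le W_b(A,G)+W_b(G,H)$.*

*Proof.* Put $s=s_b(G)\le s'=s_b(A)$. The claim is equivalent to

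$$m_b(H,s)-m_b(H,s')\le m_b(G,s)-m_b(G,s').$$

For $X\in\{G,H\}$ and $\lambda\ge0$, let $\nu_X$ and $\nu'_X$ count the slots of $X$ of price at most $\lambda$ in $[1,s]$ and in $(s,s']$, respectively. Exactly $(a_b-\nu_X)^+$ of the $a_b$ cheapest slots of $X[s]$ have price above $\lambda$. For $X[s']$, this number is $(a_b-\nu_X-\nu'_X)^+$. Therefore

$$m_b(X,s)-m_b(X,s')=\int_0^\infty\min\{(a_b-\nu_X)^+,\nu'_X\}\,d\lambda .$$

If $\nu_H\ge a_b$, the integrand for $H$ is zero. Otherwise, Lemma 4.2 gives $\nu_G\le\nu_H<a_b$, so $G[s]$ contains a slot of price above $\lambda$. As $G$ is closed, it contains every slot after $s$ of price at most $\lambda$. Hence $\nu'_G\ge\nu'_H$. In both cases, the integrand for $G$ is at least that for $H$. □

**Lemma 4.4.** *Let $A\sqsubseteq H$, where $H$ is closed and has larger size than $A$. Let $\tau\ge0$ be the last index with $|A[\tau]|=|H[\tau]|$, and let $x$ be the cheapest slot after $\tau$ that is not in $A$. Then $A'=A\cup\{x\}$ satisfies $A'\sqsubseteq H$, and $W_b(A',H)\le W_b(A,H)$ for every $b$.*

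*Proof.* Slot $\tau+1$ is not in $A$, so $x$ exists. The choice of $\tau$ gives $A'\sqsubseteq H$.

Fix $b$ and put $s=s_b(A)$. If $x>s$, then $W_b$ is unchanged. Otherwise, $\pi_b(A')=\pi_b(A)+\gamma_x-\gamma_s$, and $s'=s_b(A')$ satisfies $x\le s'<s$.

Let $T$ consist of the $a_b$ cheapest slots of $H[s']$. At most $|A[\tau]|$ of them lie in $[1,\tau]$, and $|A[s']|=a_b-1$. Hence $T$ contains a slot $y\notin A$ in $(\tau,s']$, and $\gamma_y\ge\gamma_x$. We claim that

$$m_b(H,s)\le m_b(H,s')-\gamma_y+\gamma_s .$$

If $s\in H$, this follows by replacing $y$ with $s$ in $T$. If $s\notin H$, it follows by keeping $T$, because closedness gives $\gamma_s\ge\gamma_y$. Consequently, $W_b(A',H)-W_b(A,H)\le\gamma_x-\gamma_y\le0$. □

**Proposition 4.1.** *Let $H_0\sqsubseteq\dots\sqsubseteq H_{a_B}$ be closed selections, with $H_t$ of size $t$. There is a chain such that, for all $t$ and $b$,*

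$$\pi_b(A_t)\le\pi_b(H_t)+\sum_{u=1}^tW_b(H_{u-1},H_u).$$

*Proof.* Put $A_0=H_0$, and obtain $A_t$ by applying Lemma 4.4 to $A_{t-1}$ and $H_t$. Together with Lemma 4.3, this gives

$$W_b(A_t,H_t)\le W_b(A_{t-1},H_t)\le W_b(A_{t-1},H_{t-1})+W_b(H_{t-1},H_t).$$

Sum these inequalities and apply (1). □

### 4.3 Splicing two schedules

Let $O\sqsubseteq H$ be closed selections. Their *splice at $s$* consists of the $|O[s]|$ cheapest slots of $H[s]$, together with the slots of $O$ after $s$. It contains all dummy slots, so it is a selection of the same size as $O$.

**Lemma 4.5.** *The splice $G$ is closed and satisfies $O\sqsubseteq G\sqsubseteq H$. Moreover:*

*(a) If $s_b(O)\le s$, then $W_b(G,H)=0$ and $\pi_b(G)\le\pi_b(H)$.*

*(b) If $s=s_k(O)$, then $\pi_b(G)=\pi_b(O)-W_k(O,H)$ for $b\ge k$, and $s_b(G)=s_b(O)$ for $b>k$.*

*Proof.* We have $G[s]\subseteq H[s]$, and $|G[u]|=|O[u]|$ for $u\ge s$. Hence $G\sqsubseteq H$.

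Suppose that $|G[u]|<|O[u]|$ for some $u<s$. Then $(u,s]$ contains a slot $y\in G\setminus O$. As $O$ is closed, every slot of $O[u]$ is cheaper than $y$. Their images under Lemma 4.2 lie in $H[u]$ and are also cheaper than $y$, so they belong to $G[u]$. This contradiction proves $O\sqsubseteq G$.

For closedness, let $i\in G$, $j\notin G$ and $i<j$. If $j\le s$, then $j$ is either outside $H$ or was discarded from $H[s]$, and in both cases $i$ is cheaper. If $j>s$, then $j\notin O$, which settles the case $i\in O$. In the remaining case, $i\le s$ and $|G[i]|>|O[i]|$, so $(i,s]$ contains a slot $z\in O\setminus G$. Then $i$ is cheaper than $z$ by the first case, and $z$ is cheaper than $j$ because $O$ is closed.

In (a), we have $s_b(G)\le s$, so the first $a_b$ slots of $G$ are the $a_b$ cheapest slots of $H[s_b(G)]$. Thus $W_b(G,H)=0$, and (1) applies. In (b), the splice replaces the first $a_k$ slots of $O$ by $a_k$ slots of total price $m_k(H,s_k(O))$, and leaves the others unchanged. □

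### 4.4 An algorithm for computing a priority list

Let $\psi=\pi/(B+2)$, and define

$$\Lambda=4\cos^2\psi,\qquad\theta_b=2\cos\psi\,\frac{\sin((b+1)\psi)}{\sin(b\psi)}\quad(1\le b\le B).$$

Since $\theta_b=2\cos\psi\,(\cos\psi+\sin\psi\cot(b\psi))$, this sequence is decreasing. Using $2\cos\psi\sin(b\psi)=\sin((b+1)\psi)+\sin((b-1)\psi)$, we obtain

$$\theta_1=\Lambda,\qquad\theta_B=1,\qquad\theta_{b-1}=\frac{\Lambda}{\Lambda-\theta_b}\quad(2\le b\le B).\tag{2}$$

We give each selection a waste allowance $\Psi(H)=\sum_b(\theta_b-1)w_b\pi_b(H)$. The key fact is that a selection which no splice improves is cheap, even after its allowance is added.

**Lemma 4.6.** *Let $O\sqsubseteq H$ be closed selections of the same size, and let $G^k$ be their splice at $s_k(O)$. If $\Psi(H)\le\Psi(G^k)+W(G^k,H)$ for all $1\le k<B$, then $F(H)+\Psi(H)\le\Lambda F(O)$.*

*Proof.* Put $h_b=w_b\pi_b(H)$, $o_b=w_b\pi_b(O)$ and $\mu_b=w_bm_b(H,s_b(O))$. Then $0\le\mu_b\le o_b$. The sizes are equal, so $H[s_B(O)]$ has exactly $a_B$ slots and $h_B=\mu_B$.

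By Lemma 4.5, index $b$ contributes to $\Psi(G^k)+W(G^k,H)$:

- at most $(\theta_b-1)h_b$ if $b<k$;
- exactly $(\theta_k-1)\mu_k$ if $b=k$;
- $\theta_bw_b\pi_b(G^k)-\mu_b\le\theta_bo_b-\mu_b$ if $b>k$.

The hypothesis therefore gives

$$\sum_{b\ge k}(\theta_b-1)h_b\le(\theta_k-1)\mu_k+\sum_{b>k}(\theta_bo_b-\mu_b)\qquad(1\le k<B).\tag{3}$$

Let $M_0=0$ and $M_k=\theta_k/(\theta_k-1)$ for $1\le k<B$. By (2), $M_k=\Lambda/\theta_{k+1}$ for these $k$, so the sequence is increasing. Multiply (3) by $M_k-M_{k-1}$, sum over $k$, and add the equation $h_B=\mu_B$.

On the left, $h_b$ has coefficient $\theta_b$. On the right, $o_b$ has coefficient $\theta_bM_{b-1}$ and $\mu_b$ has coefficient $\theta_b-\theta_bM_{b-1}$. Since $\theta_bM_{b-1}=\Lambda$ for $b\ge2$,

$$F(H)+\Psi(H)=\sum_b\theta_bh_b\le\Lambda\mu_1+\sum_{b\ge2}\big(\Lambda o_b-(\Lambda-\theta_b)\mu_b\big)\le\Lambda F(O).\qquad\square$$

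**Algorithm 1: Computing a priority list.**

*Step 1. Initialization.* Compute $O_0,\dots,O_{a_B}$ by dynamic programming over pairs (slot, number of selected slots). Set $H\leftarrow O_{a_B}$ and $H_0\leftarrow O_0$.

*Step 2. Backward pass.* For $t=a_B,\dots,1$:

1. While, for some $k<B$, the splice $G$ of $O_t$ and $H$ at $s_k(O_t)$ satisfies $\Psi(G)+W(G,H)<\Psi(H)$, set $H\leftarrow G$.
2. Set $H_t\leftarrow H$, and then delete from $H$ its most expensive slot, in the order of Section 4.1.

*Step 3. Forward pass.* Return the chain of Proposition 4.1 for $H_0,\dots,H_{a_B}$.

**Proposition 4.2.** *Every instance with $B$ segments has a priority list such that*

$$L(t)\le4\cos^2\!\Big(\frac{\pi}{B+2}\Big)\,C(t)\qquad\text{for all }t\in[0,a_B].$$

*For an integral instance, Algorithm 1 finds such a list with a number of arithmetic operations polynomial in the number $n$ of slots.*

*Proof.* The deletion in Step 2 produces the splice of $O_{t-1}$ and $H_t$ at the last dummy slot. By Lemmas 4.1 and 4.5 and induction, throughout the while loop for $t$, the selection $H$ is closed, has size $t$, and satisfies $O_t\sqsubseteq H$.

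Each update strictly decreases the integer $\sum_s|H[s]|\le4n^2$, which gives termination and the complexity bound. When the while loop for $t$ ends, Lemma 4.6 gives $F(H_t)+\Psi(H_t)\le\Lambda C(t)$.

Every update from $H$ to $G$ satisfies $W(G,H)\le\Psi(H)-\Psi(G)$. For deletions, this follows from Lemma 4.5(a). Lemma 4.3 then yields $W(H_{t-1},H_t)\le\Psi(H_t)-\Psi(H_{t-1})$. Since $\Psi(H_0)=0$, Proposition 4.1 gives

$$F(A_t)\le F(H_t)+\Psi(H_t)\le\Lambda C(t).\qquad\square$$

### 4.5 Bounds for mild non-linearity and for fleets

When the charging rates are close to each other, following the optimal selections themselves gives a better bound.

**Proposition 4.3.** *Every instance has a priority list such that, for all $t>0$,*

$$\frac{L(t)}{C(t)}\le1+\sum_{b<B}\Big(1-\frac{\rho_{b+1}}{\rho_b}\Big)\le1+\ln\kappa.$$

*Proof.* The splice $G$ of $O_{u-1}$ and $O_u$ at $s_k(O_{u-1})$ has size $u-1$, so $F(G)\ge F(O_{u-1})$. By Lemma 4.5 and $\sum_{b\ge k}w_b=\rho_k$,

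$$\rho_kW_k(O_{u-1},O_u)\le\sum_{b<k}w_b\big(\pi_b(O_u)-\pi_b(O_{u-1})\big).$$

Summing over $u$ gives

$$\rho_k\sum_{u=1}^tW_k(O_{u-1},O_u)\le\sum_{b<k}w_b\pi_b(O_t).\tag{4}$$

As $\pi_b(O_t)$ is non-decreasing in $b$, the right side is at most $(1-\rho_k/\rho_1)C(t)$. Proposition 4.1 with $H_t=O_t$ now gives

$$\frac{F(A_t)}{C(t)}\le1+\sum_kw_k\Big(\frac1{\rho_k}-\frac1{\rho_1}\Big)=\sum_k\frac{w_k}{\rho_k}.$$

This is the first bound. The second follows from $1-x\le-\ln x$. □

For the three-segment charging function in Example 3.1 of González-Rodríguez et al. (2024), the first bound is below 1.86 under every tariff.

**Proposition 4.4.** *We have $\bar\alpha_B\le e$ for every $B$, and $\bar\alpha_2\le e/(e-1)$.*

*Proof.* In each case, we construct a random chain whose expected cost meets the bound at every integer target. By Lemma 3.1, it then meets the bound at every target. For any given fleet, some realization is at least as good as the expectation.

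For general $B$, draw $\xi$ uniformly from $[0,1)$. For $j\in\mathbb Z$, let $u_j$ be the largest integer $u\le a_B$ with $C(u)\le e^{j+\xi}$. List the real slots of the selections $O_{u_j}$ for increasing $j$, each in chronological order, omitting repetitions.

Given $t\ge1$, let $j$ be the least index with $e^{j+\xi}\ge C(t)$. Then $u_j\ge t$, so the first $t$ listed slots form a union of chronological prefixes of the $O_{u_i}$ with $i\le j$. Taking a union cannot increase the rate at which a slot is used. Hence $F(A_t)\le\sum_{i\le j}e^{i+\xi}=e^{j+\xi}\,e/(e-1)$. The ratio $e^{j+\xi}/C(t)$ is distributed as $e^\xi$ and has mean $e-1$. Thus $\mathbb E\,F(A_t)\le eC(t)$.

For $B=2$, draw $\lambda\in(0,1]$ with density $e^\lambda/(e-1)$. Let $O_t^\lambda$ be the optimal selections for the flatter charging function with weights $(\lambda w_1,w_2)$, and let $C_\lambda(t)$ be their cost under those weights. Apply Proposition 4.1 to these selections. Inequality (4), for the modified weights, bounds the true cost by

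$$F(A_t)\le(1+\lambda)w_1\pi_1(O_t^\lambda)+w_2\pi_2(O_t^\lambda).$$

The function $\lambda\mapsto C_\lambda(t)$ is a minimum of finitely many affine functions. For all but finitely many $\lambda$, the right side therefore equals $C_\lambda(t)+\partial_\lambda C_\lambda(t)$. It follows that

$$\mathbb E\,F(A_t)\le\frac{1}{e-1}\Big[e^\lambda C_\lambda(t)\Big]_{\lambda=0}^{1}\le\frac e{e-1}\,C(t).\qquad\square$$

## 5 Worst-case instances

### 5.1 Embedding a rental problem

A *rental problem* has $N$ days and $B\ge2$ options, with entry fees $\sigma_1>\dots>\sigma_B=0$ and daily rents $0<r_1<\dots<r_B$. A *policy* is a sequence of options $b(1)\ge\dots\ge b(N)$. Its cost $R(u)$ up to day $u$ is $\sum_{v\le u}r_{b(v)}$ plus the full fee of each distinct option used so far. The benchmark is $R^*(u)=\min_b(\sigma_b+r_bu)$.

**Proposition 5.1.** *Given a rental problem and $M,\eta>0$, there are a charging instance with $B$ segments and a duration $t_0$ with the following properties, where $u$ ranges over $1,\dots,N$.*

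*(a) $C(t_0+u)\le R^*(u)+\eta$ for all $u$.*

*(b) If a list satisfies $L(t_0+u)\le M$ for all $u$, then some policy satisfies $R(u)\le L(t_0+u)+\eta$ for all $u$.*

*Proof.* Let $0<\varepsilon<1/2$, $z=BN+1$ and $t_0=(2B-1)z$. Define

$$g_b=\varepsilon^{B-b},\quad a_b=2bz+g_b\quad(1\le b<B),\qquad a_B=t_0+N,\qquad\rho_b=\varepsilon^{Bb}\quad(1\le b\le B).$$

For each $b=1,\dots,B-1$ in turn, the tariff has four periods: a *spacer*, *gate* $b$, another spacer, and *supply* $b$. It ends with a spacer and supply $B$. Their data are as follows.

| Period | Duration | Price |
|---|---|---|
| spacer | $z$ | $\varepsilon/(\rho_1t_0)$ |
| gate $b$ | $g_b$ | $\sigma_b/(\rho_bg_b)$ |
| supply $b<B$ | $N$ | $r_b/\rho_{b+1}$ |
| supply $B$ | $N$ | $r_B/\rho_B$ |

The idea is that supply $b$ is affordable only after the battery has passed breakpoint $a_b$, and gate $b$ sells the time needed to get there.

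(a) For $b<B$, use all spacers, all of gate $b$, and time $u-g_b$ in supply $b$. The gate is used at rate $\rho_b$ and the supply at rate $\rho_{b+1}$. The cost is thus at most $\sigma_b+r_bu+\varepsilon$. For $b=B$, use all spacers and time $u$ in supply $B$, at cost at most $r_Bu+\varepsilon$.

(b) Let $x_b(u)$ and $y_b(u)$ be the times that the list uses in gate $b$ and supply $b$ at target $t_0+u$. All gates and supplies together last less than $z$. Hence, for $b<B$, gate $b$ ends before clock time $a_b$ and supply $b$ ends before clock time $a_{b+1}$. Their rates are at least $\rho_b$ and $\rho_{b+1}$ in every schedule, so

$$L(t_0+u)\ge\sum_{b<B}\sigma_b\frac{x_b(u)}{g_b}+\sum_br_by_b(u).\tag{5}$$

Let $b(u)$ be the least $b<B$ with $y_b(u)\ge g_b$, or $B$ if there is none. This is a policy, because the list is nested.

We first account for its rent. Since $\sum_{b<B}g_b<2\varepsilon$, we have $\sum_{b\ge b(v)}y_b(u)\ge v-4\varepsilon$ for all $v\le u$. With $r_0=0$, it follows that

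$$\sum_br_by_b(u)=\sum_k(r_k-r_{k-1})\sum_{b\ge k}y_b(u)\ge\sum_{v\le u}r_{b(v)}-4\varepsilon r_B.$$

We next account for its fees. Let $b=b(v)<B$. At target $t_0+v$, the gates and supplies with smaller indices are used for at most $4\varepsilon g_b$ in total. The charging time before supply $b$ is therefore at most $a_b-d$, where $d=(1-4\varepsilon)g_b-x_b(v)$.

If $d>0$, then $y_b(v)\ge g_b\ge d$, so supply $b$ is used for a time at least $d$ at a rate of at least $\rho_b$. This costs at least $d\,r_b\varepsilon^{-B}$. Hence $d\le M\varepsilon^B/r_1\le M\varepsilon g_b/r_1$. Whatever the sign of $d$, for all $u\ge v$ we obtain

$$x_b(u)\ge x_b(v)\ge(1-4\varepsilon-M\varepsilon/r_1)\,g_b.$$

Substituting both estimates in (5) gives $L(t_0+u)\ge R(u)-O(\varepsilon)$, with a constant that depends only on $M$ and the rental problem. A sufficiently small $\varepsilon$ proves both claims. □

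Letting $\eta\to0$ with $M$ large, we obtain two consequences. If every policy has $\max_uR(u)/R^*(u)\ge\beta$, then $\alpha_B\ge\beta$. If, for some non-negative weights $n_u$ that are not all zero, every policy has $\sum_un_uR(u)\ge\beta\sum_un_uR^*(u)$, then $\bar\alpha_B\ge\beta$.

For the second consequence, approximate the weights by positive rationals and scale them to numbers of vehicles. Positivity ensures that a list with bounded fleet cost satisfies the hypothesis of (b).

### 5.2 Lower bounds

**Proposition 5.2.** *We have $\alpha_2=2$ and $\bar\alpha_2=e/(e-1)$. Moreover, $1+\beta\le\alpha_3\le(3+\sqrt5)/2$, where $\beta=1.4655\ldots$ is the real root of $\beta^3=\beta^2+1$.*

*Proof.* The upper bounds follow from Propositions 4.2 and 4.4. Let $K$ be a large integer.

For $B=2$, take $\sigma_1=K$, $r_2=1$ and $N=K^2$, and let $r_1\to0$. A policy that switches after $x$ days has ratio at least $(x+K)/\min\{x+1,K\}\ge2-1/K$. A policy that never switches has ratio $K$.

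For the fleet bound, draw the day $u$ with $\Pr(u>x)=(1-1/K)^x$ for $0\le x<N$. Every policy has expected cost at least $K(1-(1-1/K)^N)$, whereas $\mathbb E\,R^*(u)=K(1-(1-1/K)^K)$. The ratio tends to $e/(e-1)$.

For $B=3$, take fees $(\beta,1,0)$, rents $(K^{-4},K^{-2},K^{-1})$ and $N=K^3$. If the ratio of a policy stays bounded as $K\to\infty$, the policy must use option 1. The total rents $x$ and $y$ that it pays under options 3 and 2 must also stay bounded. Up to $o(1)$, the benchmark is at most $\min\{x,1\}$ when it leaves option 3, and at most $\min\{1+y,\beta\}$ when it adopts option 1. In the limit, there are three cases.

- If it skips option 2, its ratio is at least $(x+\beta)/\min\{x,1\}\ge1+\beta$.
- If it uses option 2 and $x\le1/\beta$, its ratio is at least $(x+1)/x\ge1+\beta$.
- Otherwise, its ratio is at least $(1/\beta+1+y+\beta)/\min\{1+y,\beta\}\ge2+\beta^{-2}=1+\beta$. □

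**Proposition 5.3.** *As $B\to\infty$, we have $4-O(B^{-2/3})\le\alpha_B<4$ and $e-O(B^{-1/2})\le\bar\alpha_B\le e$. In particular, $\sup_B\alpha_B=4$ and $\sup_B\bar\alpha_B=e$.*

*Proof.* The upper bounds follow from Propositions 4.2 and 4.4. Let $J=B-1$, $q>1$ and $N=K^{2J}$. The option without a fee has rent $K^{-1}$. For $j=1,\dots,J$, there is an option with fee $q^j$ and rent $K^{-2j-1}$.

On day $K^{2j}$, the benchmark is at most $q^j+1/K$. A policy that has paid no fee of at least $q^j$ by that day has paid rent at least $K$. Letting $K\to\infty$, we may therefore restrict attention to policies that pay fees $x_1<\dots<x_k=q^J$, where $x_i$ is paid by the day with benchmark $qx_{i-1}$, and $x_0=1$.

For $\alpha_B$, fix an integer $\ell\ge2$, and put $q=4^{\ell/J}$, $\Lambda=4\cos^2(\pi/(\ell+2))$ and $X_i=x_1+\dots+x_i$. Suppose that $X_i\le\Lambda x_{i-1}$ for every $i$. As $\Lambda<4$ and $x_k=4^\ell$, we have $k>\ell$. The ratios $\zeta_i=X_i/x_i$ satisfy $\zeta_1=1$ and, for $i<k$,

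$$\zeta_i<\Lambda,\qquad\zeta_{i+1}=\frac{X_{i+1}}{X_{i+1}-X_i}\ge\frac{\Lambda}{\Lambda-\zeta_i}.$$

By (2), with $\ell$ in place of $B$, this forces $\zeta_\ell\ge\Lambda$, a contradiction. Hence $X_i>\Lambda x_{i-1}$ for some $i$, and $\alpha_B\ge\Lambda/q$. Taking $\ell=\lceil B^{1/3}\rceil$ gives the first bound.

For $\bar\alpha_B$, put weights only on the days $K^{2j}$, so that the days from $K^{2j}$ onward have total weight $q^{-j}$. The weighted benchmark is at most $1+(J-1)(1-1/q)\le1+J\ln q$. Using $x\ge e\ln x$, the weighted cost of the policy is at least

$$\sum_{i=1}^k\frac{x_i}{qx_{i-1}}\ge\frac eq\sum_{i=1}^k\ln\frac{x_i}{x_{i-1}}=\frac eq\,J\ln q.$$

Taking $\ln q=J^{-1/2}$ gives the second bound. □

## 6 Conclusions and future work

For concave piecewise linear charging under positive ToU prices, the worst-case price of a single priority list is exactly 4 per target and exactly $e$ for the bill of a given fleet. With two segments, these prices are 2 and $e/(e-1)$. Extending a single schedule can therefore always achieve a constant factor, although extending it greedily cannot.

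In the fleet sizing model of González-Rodríguez et al. (2024), any partition can be operated with one shared list, the same number of vehicles, and at most $e$ times its charging cost. Our lower bounds use widely separated charging rates and freely chosen targets, so they do not describe typical depots. For realistic charging functions, Proposition 4.3 is the more informative guarantee.

We have not determined $\alpha_B$ or $\bar\alpha_B$ for any fixed $B\ge3$. It would be interesting to know whether they equal the corresponding rental ratios. Another open case is that of vehicles that return to the depot with different initial charges.
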